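\documentclass[aps,pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\scr}[1]{\mathcal{#1}}

\begin{document}

\title{Can one decide which causal structures support an unbounded quantum-classical gap?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A causal structure has a quantum-classical gap if quantum sources can produce in it a distribution that classical sources cannot. We call the gap \emph{unbounded} if, as the finite number of outcomes grows, quantum distributions can be arbitrarily far in relative entropy from all classical ones. We prove that no algorithm can decide from the causal graph whether the gap is unbounded, or whether it approaches one in total variation distance. The proof turns any linear entropic inequality with integer coefficients into a causal graph. If the inequality holds with a uniform margin, classical models reproduce every distribution up to a constant factor. If non-constant linear random variables attain equality, the gap is unbounded, which we show by fine-graining on a variable that is not exogenous. Some quantum distribution has a gap growing linearly under parallel repetition if and only if the inequality is false. By the recently announced undecidability of information inequalities, that property is undecidable too. We do not settle whether the mere existence of a gap is decidable.
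\end{abstract}

\maketitle

\section{Introduction}

A wiring diagram does not say what travels along the wires. Likewise, the causal graph of an experiment records which events may influence which others, but not whether its hidden sources are classical or quantum. Bell's theorem shows that for some graphs the observed statistics can settle the matter \cite{BELL}. One would like to know which graphs these are, and how convincing the evidence can be.

Henson, Lal and Pusey (HLP) gave a graphical condition under which no gap is possible \cite{HLP}. Pienaar approached the problem from the other side \cite{PIE}. He used skeletons and e-separation to recognise by inspection graphs that might support a gap, and treated three resistant graphs with entropic inequalities that are \emph{fine-grained}, i.e.\ conditioned on specific values of an exogenous variable. He also proposed extending this to variables that have parents. Since then, Evans has shown that a graph imposes only conditional independence constraints exactly when it is equivalent to one without latent nodes \cite{EVANS}. Large catalogues of small graphs have been classified \cite{KAPW}, and the gap problem has been reported closed for up to six nodes \cite{KPC}.

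These successes raise the hope of a procedure that takes any graph and reports how well it can separate quantum from classical physics. We show that there is no such procedure. The usual measure of a separation is its \emph{statistical strength}, the relative entropy from the observed distribution to the closest classical one \cite{VGG}. In the Bell scenario it can be made arbitrarily large. We prove that it is undecidable whether a given graph shares this property.

Undecidability is already known for the quantum value of a given Bell game \cite{MIP} and for several problems about entropies \cite{LI,KY,YASH,IIP}. In those problems the input includes a game, an inequality or a list of conditions. A bare graph does not prescribe which experiment is performed on it, so to show that its gap is small one must deal with every experiment at once.

Our main tool is a dictionary that translates an entropic inequality into a graph, in such a way that the status of the inequality controls the size of the gap. We apply it to inequalities that encode the word problem for groups, following K\"uhne and Yashfe \cite{KY,YASH}. These inequalities are all true, and only their tightness is in question. The resulting gaps cannot be seen by the usual entropy-vector method \cite{WC}, and we expose them by fine-graining of the kind Pienaar proposed.

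Sec.~\ref{sec:def} states the results. Sec.~\ref{sec:cl} builds the graphs and their classical models, and Sec.~\ref{sec:q} builds the quantum gaps. Sec.~\ref{sec:word} encodes the word problem, and Sec.~\ref{sec:end} concludes.

\section{Definitions and statement of the problem \label{sec:def}}

A causal graph (GDAG) is a finite directed acyclic graph whose nodes are observed or latent. We only need graphs whose latent nodes have no parents. All variables take finitely many values, but \emph{the number of values is not fixed by the graph}. Juxtaposition denotes union, $H$ is Shannon entropy and $I$ is mutual information.

In a classical model the latent nodes are independent random variables, and each observed node is a possibly random function of its parents. In a quantum model each latent node distributes a finite-dimensional state to its children, and each observed node performs a measurement that may depend on its observed parents. The resulting sets of observed distributions are $\scr{C}\subseteq\scr{Q}$. Both lie in the set $\scr{I}$ of distributions obeying the observed conditional independence (CI) relations of the graph \cite{HLP}.

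\head{Definition 1: size of a gap.} For an observed distribution $P$, let
\[
\Delta(P):=\inf_{P'\in\scr{C}}\KL(P\|P'),\qquad
\omega(P):=\sup_{P'\in\scr{C}}\sum_o\min\{P(o),P'(o)\},
\]
where $\KL$ is relative entropy. Thus $1-\omega(P)$ is the total variation distance to $\scr{C}$. The gap of the graph is
\begin{itemize}
\item \emph{unbounded} if $\sup_{P\in\scr{Q}}\Delta(P)=\infty$;
\item \emph{maximal} if $\inf_{P\in\scr{Q}}\omega(P)=0$;
\item \emph{extensive} if $\liminf_{M}\Delta(P^{\otimes M})/M>0$ for some $P\in\scr{Q}$.
\end{itemize}
In $P^{\otimes M}$ each node reports its values in $M$ independent runs, which a classical model may process jointly.

\head{Theorem 1: undecidability.}\\
(i) No algorithm decides whether a given GDAG has an unbounded gap, and none decides whether it has a maximal gap.\\
(ii) Validity of linear information inequalities with integer coefficients reduces to the absence of an extensive gap. By the undecidability of the former problem \cite{IIP}, no algorithm decides whether a given GDAG has an extensive gap.\\
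Both statements hold for graphs with two layers of observed nodes and no observed CI relations. They remain true if $\scr{Q}$ is replaced by any set between $\scr{Q}$ and $\scr{I}$.

\medskip
Part (i) does not use Ref.~\cite{IIP}. Both parts rest on the dictionary, which we now state.

\head{Definition 2: status of an inequality.} Let $L$ be an integer linear combination of the entropies of subsets of a finite set of variables $V$. It is \emph{valid} if $L\ge0$ for all distributions, and \emph{strict} if for some $\delta>0$ we have $L\ge\delta H(V)$ for all distributions. It is \emph{attained} if $L=0$ for some variables, not all constant, that are linear functions of a uniformly random vector over a finite field.

\head{Theorem 2: the dictionary.} From $L$ one can compute a GDAG $G_L$ with the following properties.\\
(a) If $L$ is strict, there is $\kappa>0$ such that every distribution $P$ on the observed nodes has some $P'\in\scr{C}$ with $P'\ge\kappa P$ pointwise. In particular $\Delta(P)\le\log(1/\kappa)$ and $\omega(P)\ge\kappa$.\\
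(b) If $L$ is valid, then $\Delta(P^{\otimes M})=O(\log M)$ for each distribution $P$.\\
(c) If $L$ is attained, the gap is unbounded and maximal.\\
(d) If $L$ is not valid, the gap is extensive.

\section{Graphs from inequalities and their classical models \label{sec:cl}}

Write $L$ as a sum of terms $\pm H(\cdot)$ of non-empty sets, with repetitions allowed. By adding and subtracting $H(V)$, we may assume that both signs occur. Let $T_1,\dots,T_{d-2}$ be the sets in the negative terms, so $d\ge3$.

\head{Definition 3: the graph $G_L$.} The first layer of observed nodes consists of the \emph{senders}: the members of $V$ and new nodes $E_1,\dots,E_{d-1},F,F',A,B$. Define $d$ \emph{blind sets} of senders,
\[
K_i:=T_iE_i\quad(i\le d-2),\qquad K_{d-1}:=E_{d-1}FF',\qquad K_d:=V .
\]
Define \emph{windows} $S_1:=\{F\}$ and $S_2:=\{F'\}$, and let $S_3,\dots,S_n$ list the sets in the positive terms of $L$, the set $V$, and the $d-1$ singletons $\{E_i\}$. Thus $n\ge d+3$. The second layer consists of \emph{receivers} $O_1,\dots,O_n$, where the observed parents of $O_j$ are the members of $S_j$. The latent nodes are:
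\begin{itemize}
\item $\alpha_i$ for $1\le i\le d$, a parent of every observed node outside $K_i$;
\item $\beta_A$, a parent of every observed node except $B$, and $\beta_B$, a parent of every observed node except $A$;
\item $\gamma_D$ for each $d$-element set $D\subseteq\{1,\dots,n\}$, a parent of every sender and of those $O_j$ with $j\notin D$.
\end{itemize}
We write $\alpha,\beta,\gamma$ for these three collections, and $\Gamma_j:=\{\gamma_D:j\notin D\}$.

\medskip
Any two observed nodes share a latent parent, so there are no observed CI relations and the skeleton is complete.

The idea is as follows. Once the values on $K_i$ are known to everybody, $\alpha_i$ can supply all the other values. The senders can draw the values on $K_i$ from $\gamma$, but each bit drawn in this way is hidden from $d$ receivers, who must learn it through their windows. Whether the windows are wide enough is governed by $L$, because
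\begin{equation}\label{eq:identity}
\sum_jH(S_j)-\sum_iH(K_i)=L+\sum_{i\le d-2}I(T_i:E_i)+\big[H(E_{d-1})+H(F)+H(F')-H(K_{d-1})\big]\ge L .
\end{equation}

\head{Lemma 1: allocation.} If $0\le t_j\le N$ and $\sum_jt_j=dN$, there are $u_D\ge0$ with $\sum_Du_D=N$ and $\sum_{D\ni j}u_D=t_j$ for all $j$. They can be taken to be integers if $N$ and the $t_j$ are.

\emph{Proof:} Wind consecutive intervals of lengths $t_1,\dots,t_n$ around a circle of length $N$. Each point is covered by $d$ distinct intervals. Let $u_D$ be the length covered by precisely the intervals in $D$. $\Box$

\medskip
\emph{Proof of Theorem 2(a,b):} Suppose that $L\ge\delta H(V)$ always holds, with $\delta\ge0$. Since $K_d=V$, Eq.~\eqref{eq:identity} shows that every distribution of the senders obeys
\begin{equation}\label{eq:minform}
\sum_jH(S_j)\ge(d+\delta)\min_iH(K_i).
\end{equation}
Fix $P$, and take logarithms to base 2.

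\emph{Step 1: labels.} For a value $x$ of the senders with $P(x)>0$, let $k_j:=\lceil-\log P(x_{S_j})\rceil$. Let $t\ge1$ be the least integer such that
\begin{equation}\label{eq:t}
\sum_j\min(k_j,t)<(d+\delta)t .
\end{equation}
The \emph{type} of $x$ consists of $t$ and the $n$ numbers $\min(k_j,t)$.

We adapt a greedy argument from database theory \cite{ANS}. Among the points of one type, choose a maximal set in which any two points differ on every blind set. This set has fewer than $2^t$ members. Otherwise, take the uniform distribution on $2^t$ of them. It has $H(K_i)=t$ for all $i$. It also has $H(S_j)\le\min(k_j,t)$, because at most $2^{k_j}$ values of $S_j$ have $P$-probability at least $2^{-k_j}$. This contradicts \eqref{eq:minform} and \eqref{eq:t}.

By maximality, every $x$ of this type agrees with a chosen point on some $K_i$. Fix such an $i$ and give $x$ the \emph{label} $\ell=(\text{type},i,x_{K_i})$. For each $t$ there are at most $(t+1)^n\,d\,2^t$ labels.

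For a label $\ell$, put $t_j:=\min(k_j,t-1)$ and $N(\ell):=\frac1d\sum_jt_j$. Minimality of $t$ gives $N(\ell)\ge(1+\delta/d)(t-1)\ge t_j$. Hence Lemma 1 provides numbers $u_D(\ell)$, and
\[
\sum_\ell2^{-N(\ell)}\le C:=2d\sum_{t=1}^{t_{\max}}(t+1)^n\,2^{-\delta(t-1)/d},
\]
where $t_{\max}$ is the largest value of $t$ that occurs.

\emph{Step 2: the model.} Set
\[
\epsilon_1:=\frac1{4C},\qquad\epsilon_2:=\frac{\epsilon_1}{8n},\qquad p(\ell):=\max\{\epsilon_12^{-N(\ell)},\,\epsilon_2P(\ell)\},
\]
so that $\sum_\ell p(\ell)\le1/2$. Start from the numbers $2^{-u_D(\ell)}$, multiply one of them by $\epsilon_1$, and then increase them within $(0,1]$ until their product is $p(\ell)$. Call the results $p_D(\ell)$. For every $x$ with label $\ell$,
\begin{equation}\label{eq:coins}
\prod_{D\ni j}p_D(\ell)\ge\epsilon_12^{-t_j}\ge\tfrac12\epsilon_1P(x_{S_j}).
\end{equation}

For each label, $\gamma_D$ holds a coin that shows heads with probability $p_D(\ell)$. The label \emph{fires} if all its coins show heads. For each label with index $i$, the node $\alpha_i$ holds an \emph{entry}. If $o$ is a value of all the observed nodes whose sender part has label $\ell$, the entry equals $o$ with probability $\epsilon_2P(o)/p(\ell)$. With the remaining probability it is blank. All coins and entries are independent.

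If exactly one label fires, the senders in its blind set read their outputs from the label, and the other senders read theirs from its entry. Receiver $O_j$ sees all the entries. It lists those that match the value of its window and whose coins in $\Gamma_j$ all show heads. If it lists exactly one, it reads its output from that entry. In all other cases nodes give a default output.

\emph{Step 3: success probability.} Fix $o$ with $P(o)>0$, with sender part $x$ and label $\ell$. With probability $\epsilon_2P(o)$, the label $\ell$ fires and has entry $o$. Independently of this, some other label fires with probability at most $1/2$. Also independently, by \eqref{eq:coins}, the probability that $O_j$ would list another label's entry on seeing $x_{S_j}$ is at most
\[
\sum_{\ell'}\frac{p(\ell')}{\prod_{D\ni j}p_D(\ell')}\cdot\frac{\epsilon_2P(\ell',x_{S_j})}{p(\ell')}\le\frac{2\epsilon_2}{\epsilon_1}=\frac1{4n}.
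\]
If none of these $n+1$ accidents occurs, the output is $o$. Therefore $P'(o)\ge\epsilon_2P(o)/4=P(o)/(128nC)$.

If $\delta>0$, then $C$ is bounded independently of $P$, which proves (a). If $\delta=0$, apply the construction to $P^{\otimes M}$. Then $k_j=O(M)$, so $t_{\max}=O(M)$ and $C=O(M^{n+1})$, which proves (b). $\Box$

\section{Quantum gaps via fine-graining \label{sec:q}}

To create a gap we first fill the windows with classical traffic. We then add a Bell test between $A$ and $B$, whose settings are copied to other nodes as in Fritz's construction \cite{FRITZ}. A classical model can pass the test only by drawing information about the settings from $\gamma$, and the windows have no room left to carry it.

\subsection{Preliminaries}

Fix a finite field $\FF$ with $q>d$ elements. In this section logarithms are to base $q$. The magic square game has three questions per player, and has a perfect quantum strategy but no perfect classical one \cite{MAGIC}. We give the players independent uniform elements of $\FF$, converted into questions by a fixed surjection. By Raz's parallel repetition theorem \cite{RAZ}, there is $\varepsilon>0$ such that classical players win $r$ simultaneous copies with probability at most $q^{-\varepsilon r}$.

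\head{Definition 4: test distributions.} A distribution on the observed nodes of $G_L$ is a \emph{test distribution} with parameters $(h,r)$ if:\\
(i) all receivers output the same $Z=(X,\theta,Q)$, where $(X,\theta)$ is uniform on $q^h$ values and $Q=(Q_A,Q_B)$ is uniform on $\FF^r\times\FF^r$ and independent of $(X,\theta)$;\\
(ii) the outputs of each blind set determine $X$ and $Q$;\\
(iii) $A$ outputs $(X,Q_A,R_A)$ and $B$ outputs $(X,Q_B,R_B)$, where the replies $R_A,R_B$ always win all $r$ games.

\medskip
We realise such distributions by one recipe. Take $X$, $\theta$ and a \emph{hint} $\chi\in\FF^{2r}$ to be functions of $\gamma$. Let $\beta_A,\beta_B$ be uniform on $\FF^r$, and put $Q:=\chi+(\beta_A,\beta_B)$. The nodes $F,F'$ output functions of $(X,\theta)$. The members of $V$ and the $E_i$ output functions of $X$, together with $Q$. Thus each $O_j$ with $j\ge3$ learns $\chi$. The nodes $A,B$ play the games using entanglement from $\alpha_1$. The result is a test distribution in $\scr{Q}$, provided that $(X,\theta)$ is uniform, each blind set determines $X$, and each receiver can recover $(X,\theta,\chi)$.

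The next lemma collects what we need about classical imitations. We write $u\lesssim v$ for $u\le v+C'(c+1)$, where $C'$ depends only on $G_L$ and $q$.

\head{Lemma 2: constraints on an imitation.} Let $P$ be a test distribution, and suppose that $\Delta(P)<c$ or $\omega(P)>q^{-c}$. Then there is a joint distribution $\mu$ of the latent nodes, with each observed node a function of its parents, whose observed marginal is at most $q^cP$. Under $\mu$,
\begin{align}
&I(\Lambda_1:\Lambda_2|\Lambda_3)\le c\quad\text{for disjoint sets of latent nodes }\Lambda_1,\Lambda_2,\Lambda_3,\label{eq:ind}\\
&H(X|\gamma)\lesssim0,\qquad H(Q|\gamma\beta)\lesssim0,\label{eq:det}\\
&d\,I(Y:\gamma)\lesssim\sum_jI(Y:\gamma|\Gamma_j),\qquad I(Y:\gamma|\Gamma_j)\lesssim H(S_j)\qquad(Y=X\text{ or }Z),\label{eq:cap}\\
&\varepsilon r\lesssim I(Z:\gamma)-h+H(\theta|X\gamma).\label{eq:master}
\end{align}

\emph{Proof:} Take $P'\in\scr{C}$ witnessing the hypothesis. Absorb all private randomness into latent nodes, and let $\nu$ be their product distribution. In the first case, reweight $\nu$ by $P/P'$ evaluated at the output. In the second, reweight it by $\min(P,P')/P'$ and normalise. Either way we obtain $\mu$ with $\KL(\mu\|\nu)\le c$ and observed marginal at most $q^cP$. In particular, everything that holds with certainty under $P$ holds with certainty under $\mu$.

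A conditional mutual information that vanishes under $\nu$ is at most $\KL(\mu\|\nu)$ under $\mu$, by the chain rule. This gives \eqref{eq:ind}.

Senders have no observed parents. So $X$ and $Q$ are determined by the latent nodes other than $\alpha_i$, for each $i$. By looking at $A$ and $B$, we see that $X$ is also determined when either $\beta_A$ or $\beta_B$ is omitted. Repeated use of \eqref{eq:ind} and the Shannon-type inequality
\[
H(Y|W)\le H(Y|WU)+H(Y|WU')+I(U:U'|W)
\]
gives \eqref{eq:det}.

Order the sets $D$ arbitrarily. The chain rule and \eqref{eq:ind} give
\[
I(Y:\gamma|\Gamma_j)=\sum_{D\ni j}I(Y:\gamma_D|\Gamma_j\gamma_{<D})\ge\sum_{D\ni j}\big[I(Y:\gamma_D|\gamma_{<D})-c\big].
\]
Summing over $j$ counts each $D$ exactly $d$ times, which proves the first part of \eqref{eq:cap}. For the second, $Y$ is a function of $S_j\alpha\beta\Gamma_j$, so $I(Y:\gamma|\Gamma_j)\le H(S_j)+I(\alpha\beta:\gamma|\Gamma_j)$.

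Finally let $\Lambda:=\gamma\alpha$. Consider classical players who share $\Lambda$, receive uniform questions, and reply according to $\mu(R_A|\Lambda Q_A)$ and $\mu(R_B|\Lambda Q_B)$. The relative entropy from $\mu(\Lambda QR_AR_B)$ to their distribution is at least $\varepsilon r$, since $\mu$ always wins. Writing it out,
\begin{align*}
\varepsilon r&\le2r-H(Q_A|\Lambda)-H(Q_B|\Lambda)+I(Q_AR_A:Q_BR_B|\Lambda)\\
&\le2r-H(Q|\Lambda)+I(\beta_A:\beta_B|\Lambda).
\end{align*}
Moreover $I(Q:\alpha|\gamma)\le H(Q|\gamma\beta)+I(\beta:\alpha|\gamma)\lesssim0$. Hence $\varepsilon r\lesssim2r-H(Q|\gamma)$. No value of $Z$ has probability above $q^{c-h-2r}$, so
\[
h+2r-c\le H(Z)\le I(Z:\gamma)+H(X|\gamma)+H(\theta|X\gamma)+H(Q|\gamma).
\]
These two bounds and \eqref{eq:det} give \eqref{eq:master}. $\Box$

\medskip
We also need a standard argument from linear network coding \cite{JAGGI}.

\head{Lemma 3: linear codes.} Let $\phi_1,\dots,\phi_n$ be linear maps on $\FF^N$ whose ranks sum to $dN$. Then there is a decomposition $\FF^N=\bigoplus_DW_D$ such that each $\phi_j$ is injective on $\bigoplus_{D\ni j}W_D$.

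\emph{Proof:} Apply Lemma 1 to the ranks, and choose $u_D$ basis vectors for each $W_D$, one vector at a time. A new vector for $W_D$ must avoid the span of all earlier vectors. For each $j\in D$, it must also avoid the span of $\ker\phi_j$ and the earlier vectors assigned to sets containing $j$. These $d+1\le q$ subspaces are proper, so they do not cover $\FF^N$. $\Box$

\medskip
If each $\gamma_D$ holds a uniform element of $W_D$, their sum is uniform on $\FF^N$. Receiver $O_j$ can recover the sum from its image under $\phi_j$.

\subsection{Derivation of the gap for an attained inequality}

\emph{Proof of Theorem 2(c):} Take linear variables with $L=0$. Extending the field preserves ranks, so we may assume $q>d$. After factoring out their common kernel, the variables jointly determine the underlying uniform vector, of dimension $N_0\ge1$. For an integer $k\ge1$, set
\[
r:=(d-2)k,\qquad m:=2(n-2)k,\qquad s:=m^2N_0,\qquad N:=sq^m .
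\]
By taking $N/N_0$ independent copies, we regard the members of $V$ as linear functions of $X\in\FF^N$.

\emph{Step 1: the quantum distribution.} Let $\theta$ range over $\FF^m$, and number its values by $J\in\{1,\dots,q^m\}$. The hint $\chi$ is the first $2r$ coordinates of $\theta$. For $i\le d-2$, assign to $E_i$ a linear function of $X$, of rank $N-\operatorname{rank}T_i$, that together with $T_i$ determines $X$. Assign the zero function to $E_{d-1}$. The variable $\theta$ says where to cut $X$ in two:
\[
F:=(\theta,\text{ the first }sJ\text{ coordinates of }X),\qquad F':=(\theta,\text{ the remaining coordinates of }X).
\]
Every blind set determines $X$.

Let $t_j$ be the rank of the linear function of $X$ visible in window $j$, so $t_1=sJ$ and $t_2=N-sJ$. Since $L=0$, we have $\sum_jt_j=dN$ for every $\theta$. Receivers $O_1,O_2$ see $\theta$ and the others see $\chi$. The ranks of these functions of $\theta$ sum to $2m+2r(n-2)=dm$.

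Apply Lemma 3 once to generate $\theta$. Apply it again for each possible value of $\theta$, with independent randomness, and let $X$ be the vector belonging to the actual value. Each receiver recovers first $\theta$ and then $X$. The recipe gives a test distribution $P_k\in\scr{Q}$ with $h=N+m$.

\emph{Step 2: the windows are full.} Let $c$ and $\mu$ be as in Lemma 2. Counting possible values gives
\begin{equation}\label{eq:windows}
H(S_j)\le\EE\,t_j+m\quad(j\le2),\qquad H(S_j)\le t_j+2r\quad(j\ge3).
\end{equation}
The right-hand sides sum to $d(N+m)$. So \eqref{eq:cap} gives $I(Z:\gamma)\lesssim h$, and \eqref{eq:master} becomes
\begin{equation}\label{eq:almost}
\varepsilon r\lesssim H(\theta|X\gamma).
\end{equation}

\emph{Step 3: fine-graining on $\theta$.} A classical model might try to draw $\theta$ from $\alpha$. We show that it cannot, because the position of the cut is revealed by how much of $X$ is hidden from $O_1$. Define the random variables
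\[
\sigma:=-\log\mu(X|\Gamma_1),\quad\tilde\sigma:=-\log\mu(X|\Gamma_1\alpha\beta),\quad\eta_1:=m+sJ-\tilde\sigma,\quad\eta_2:=\sigma-\tilde\sigma .
\]
Given a value $w$ of $\Gamma_1\alpha\beta$, the output of $O_1$ is a function of $F$. Thus, \emph{for each specific value} of $J$, at most $q^{sJ}$ values of $X$ can occur. It follows that
\begin{equation}\label{eq:fine}
\EE\,q^{-\eta_1}=\sum_w\mu(w)\sum_{J}q^{-m-sJ}\sum_{x}\frac{\mu(x,J|w)}{\mu(x|w)}\le\sum_Jq^{-m}=1 .
\end{equation}
Also $\EE\,q^{-\eta_2}=\EE[\mu(X|\Gamma_1)/\mu(X|\Gamma_1\alpha\beta)]\le1$. Since $\max(-\eta,0)\le q^{-\eta}$, we obtain $\EE|\eta_i|\le\EE\,\eta_i+2$ for $i=1,2$.

We now bound the two means. By \eqref{eq:ind} and \eqref{eq:det},
\[
\EE\,\eta_2=I(X:\alpha\beta|\Gamma_1)\le H(X|\gamma)+I(\gamma:\alpha\beta|\Gamma_1)\lesssim0 .
\]
Next, $N\lesssim H(X)\lesssim I(X:\gamma)$. Use \eqref{eq:cap} with $Y=X$, bounding the terms with $j\ne1$ by \eqref{eq:windows}. This gives
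\[
dN\lesssim H(X|\Gamma_1)+d(N+m)-(\EE\,t_1+m).
\]
Consequently $\EE\,\eta_1=m+\EE\,t_1-H(X|\Gamma_1)+\EE\,\eta_2\lesssim dm$.

As $\sigma-sJ=m+\eta_2-\eta_1$, we conclude that $\EE|\sigma-sJ|\lesssim(d+1)m$. Now $\sigma$ is a function of $X\gamma$, and rounding $\sigma/s$ yields $J$ except with probability at most $2\EE|\sigma-sJ|/s$. By Fano's inequality and $s\ge m^2$,
\[
H(\theta|X\gamma)\le1+\frac{2m}{s}\,\EE|\sigma-sJ|\lesssim0 .
\]
With \eqref{eq:almost} this gives $\varepsilon r\le C'(c+1)$, where $C'$ does not depend on $k$. Hence both $\Delta(P_k)$ and $-\log\omega(P_k)$ are at least $\varepsilon(d-2)k/C'-1$, which tends to infinity. $\Box$

\subsection{Derivation of the gap for a false inequality}

\emph{Proof of Theorem 2(d):} If $L$ is not valid, it is negative for a distribution on $V$ that is uniform on its support $\scr{T}$ and has all marginals uniform on their supports \cite{CY}. Let $N:=\log|\scr{T}|$. For $i\le d-2$, let $E_i$ number the points of $\scr{T}$ that share a given value of $T_i$. Let $F$ be the whole point, and let $E_{d-1},F',\theta$ be constant. Each blind set determines the point. Window $j$ is uniform on some number $q^{t_j}$ of values, and $\sum_jt_j=dN+L<dN$.

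Since $n-1>d$, we can choose $y>0$ such that the numbers
\[
t'_1:=N,\qquad t'_2:=0,\qquad t'_j:=\min(t_j+y,N)\quad(j\ge3)
\]
sum to $dN$. Let $u_D$ be their allocation from Lemma 1. For a large integer $k$, let $\gamma_D$ be uniform on $\lfloor q^{ku_D}\rfloor$ values. The set $\Omega$ of values of $\gamma$ satisfies $kN-O(1)\le\log|\Omega|\le kN$. Here and below, $O(1)$ is independent of $k$ and $M$. Put $X:=\pi(\gamma)$ for an injection $\pi:\Omega\to\scr{T}^k$, and let the senders apply the above functions to each of the $k$ components.

For $j\ge3$, group the points of $\Omega$ by the value of $\Gamma_j$ and by the function of $X$ shown in window $j$. If $\pi$ is uniformly random, the size of each group is hypergeometric with mean at most $q^{k(t'_j-t_j)}\le q^{ky}$. By the Chernoff bound it exceeds $2q^{ky}$ with probability at most $\exp(-q^{ky}/3)$. There are only $q^{O(k)}$ groups, so for large $k$ some $\pi$ avoids all these events.

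Each point then shares a group with fewer than $2nq^{ky}$ others. Greedy colouring gives a hint $\chi:\Omega\to\FF^{2r}$ that is injective on every group, with $ky\le2r\le ky+O(1)$. So each $O_j$ with $j\ge3$ recovers $\gamma$. So do $O_1$, which sees $X$, and $O_2$, which misses only constant $\gamma_D$. The recipe gives a test distribution $P\in\scr{Q}$.

Now $P^{\otimes M}$ is a test distribution with parameters $(M\log|\Omega|,Mr)$, and we apply Lemma 2 to it. Let $d_0$ be the number of $j$ with $t'_j=N$. We have $d_0<d$, because more than $d$ of the $t'_j$ are positive. In \eqref{eq:cap}, bound those $d_0$ terms by $I(Z:\gamma)$, and the others using $H(S_j)\le M(kt'_j+O(1))$. The result is
\[
(d-d_0)\,I(Z:\gamma)\lesssim M\big[(d-d_0)kN+O(1)\big].
\]
Then \eqref{eq:master} gives $M(\varepsilon r-O(1))\le C'(c+1)$. Fix $k$ so large that the bracket is positive. Then $\Delta(P^{\otimes M})$ grows at least linearly in $M$. $\Box$

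\subsection{Discussion}

The variable $\theta$ is output by nodes that have parents, and Eq.~\eqref{eq:fine} uses a different bound for each of its values. Some step beyond the ordinary entropic method is unavoidable.

\head{Corollary 1: the entropy-vector method sees nothing.} Let $L$ be valid. Consider a linear inequality in the entropies of the observed nodes of $G_L$, obtained as a linear consequence of universally valid information inequalities and the CI relations among all nodes. Then every distribution satisfies it.

\emph{Proof:} Given $P$, reweight a classical model for $P^{\otimes M}$ as in Lemma 2. By Theorem 2(b), this gives a distribution on all nodes with observed marginal $P^{\otimes M}$ and $\KL(\mu\|\nu)=O(\log M)$. Each conditional mutual information that the graph requires to vanish is then $O(\log M)$. So $P^{\otimes M}$ satisfies the inequality up to $O(\log M)$. Divide by $M$ and let $M\to\infty$. $\Box$

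\section{Inequalities from the word problem \label{sec:word}}

It remains to show that no algorithm can tell strict inequalities from attained ones. The encoding below is a variant of the partial Dowling geometries of Ref.~\cite{KY}, and the way products are constructed is due to Yashfe \cite{YASH}. We give the proof in the form we need.

A set function is \emph{almost entropic} if it is a limit of entropy functions. These functions form a closed convex cone, and we keep the notation $H,I$ for them. We use the Ahlswede--K\"orner lemma \cite{MMRV} as stated in Proposition 3.6 of Ref.~\cite{BBFP}: for any sets $U,U',W$, an almost entropic function has an almost entropic extension by a variable $f$ with
\begin{equation}\label{eq:AK}
H(f|UU')=0,\qquad H(Y|f)=H(Y|W)\quad\text{for }Y=U,\ U',\ UU'.
\end{equation}

\head{Lemma 4: encoding a word.} From a finitely presented group $\Pi$ and a word $w$ one can compute a valid $L$ that is strict if $w=1$ in $\Pi$, and attained if $w\ne1$ in some finite quotient of $\Pi$.

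\emph{Proof:} Introduce symbols for the identity $e$, the generators, their inverses, and all prefixes of $w$ and of the relators. Then $w$ is a single symbol, and $\Pi$ is presented as a semigroup by finitely many relations $st=u$, including $es=s$ and $se=s$ for each symbol $s$.

Throughout, $i,j,k,l$ denote distinct members of $\{1,2,3,4\}$. Let $V$ consist of variables $b_i$, variables $s_{ij}$ for each symbol $s$, and two more variables $y,y'$. Let $L$ be the sum of all the following non-negative terms:
\begin{align}
&\textstyle\sum_iH(b_i)-H(b_1b_2b_3b_4),\quad H(e_{ij}|e_{ji});\label{eq:L1}\\
&H(s_{ij}|b_ib_j),\quad H(b_j|b_is_{ij}),\quad I(s_{ij}:b_i);\label{eq:L2}\\
&H(u_{ik}|s_{ij}t_{jk})\quad\text{for each relation }st=u;\label{eq:L3}\\
&I(y:y'),\quad H(yy'|b_1),\quad H(b_1|y\,w_{12}e_{12}),\quad H(b_1|y'w_{12}e_{12}).\label{eq:L4}
\end{align}

\emph{Suppose that $w$ survives in a finite quotient.} Let $\rho$ be two copies of its regular representation over a finite field. Take the $b_i$ to be independent uniform row vectors, and put $s_{ij}:=b_j-b_i\rho(s)$. Then $e_{ij}=-e_{ji}$ and $u_{ik}=s_{ij}\rho(t)+t_{jk}$, so the terms \eqref{eq:L1}--\eqref{eq:L3} vanish.

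The permutation $\rho(w)$ has no fixed points, so the rank of $\rho(w)-1$ is at least half the dimension. We can therefore choose coordinates $b_1=(z,z')$, in equal halves, with $z$ a linear function of $e_{12}-w_{12}=b_1(\rho(w)-1)$. With $y:=z'$ and $y':=z+z'$, the terms \eqref{eq:L4} vanish too. So $L$ is attained.

\emph{Suppose that $w=1$ in $\Pi$.} The almost entropic functions with $H(V)=1$ form a compact set. It thus suffices to rule out a non-zero almost entropic function with $L=0$. Assume that there is one, and write $U\preceq W$ for $H(U|W)=0$. By \eqref{eq:L1} and \eqref{eq:L2}, $H(s_{ij})=H(b_j)$ and all the $H(b_i)$ are equal. Since $V\preceq b_1b_2b_3b_4$, their common value is positive, and we scale it to 1.

Call a variable, possibly in an extension, a \emph{link} from $i$ to $j$ if the terms \eqref{eq:L2} vanish for it. Consider a path of $p$ links through distinct indices, starting at $i$. Together with $b_i$ it determines all $p+1$ of its $b$'s. So it has entropy $p$ and is independent of $b_i$. For any set $\scr{J}\ni i$ of its indices, its mutual information with $b_{\scr{J}}$ is $|\scr{J}|-1$. Hence anything determined both by the path and by $b_{\scr{J}}$ has entropy at most $|\scr{J}|-1$. This yields the following rule.

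\emph{Shortcut rule.} If a path from $i$ determines another path from $i$, whose index set $\scr{J}$ is contained in that of the first, then the second path determines every link within $\scr{J}$ that the first determines.

Consider families $g=(g_{ij})$ with one link for each ordered pair. We identify two families if their corresponding links determine each other. Say that $f$ is the \emph{product} $gg'$ if $f_{ik}\preceq g_{ij}g'_{jk}$ for all $i,j,k$. By the shortcut rule, products are unique. They are also associative when they exist, since for a link $v$ from $i$ to $k$ the rule gives
\begin{equation}\label{eq:assoc}
v\preceq(gg')_{il}\,g''_{lk}\iff v\preceq g_{ij}\,g'_{jl}\,g''_{lk}\iff v\preceq g_{ij}\,(g'g'')_{jk}.
\end{equation}
Call $g$ \emph{coherent} if $eg=g=ge$. The families of the symbols are coherent by \eqref{eq:L3}.

We claim that any two coherent families $g,g'$ have a coherent product in some almost entropic extension. Fix $i,k$ and put
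\[
U:=g_{ij}g'_{jk},\qquad U':=g_{il}g'_{lk},\qquad W:=b_ib_k .
\]
Each has entropy 2, while $H(UW)=H(U'W)=3$ and $H(UU'W)=4$. Coherence and \eqref{eq:L1} give $U'\preceq Ue_{jl}$, so $H(UU')\le3$. Equality holds because $I(U:W|U')\ge0$.

Take the variable given by \eqref{eq:AK} and call it $f_{ik}$. It has entropy $3-2=1$, and $H(U|f_{ik})=H(U'|f_{ik})=1$. Hence $f_{ik}\preceq U$ and $f_{ik}\preceq U'$, and so $H(f_{ik}|W)\le I(U:U'|W)=0$. Like $U$, it is independent of $b_i$. It is therefore a link from $i$ to $k$. Doing this for all $i,k$ gives the product $f=gg'$. It is coherent by \eqref{eq:assoc}, applied to the triples $(g,g',e)$ and $(e,g,g')$. This proves the claim.

A derivation of $w=e$ involves words of bounded length. After finitely many extensions, all bracketings of all such words have products. These do not depend on the bracketing, and by \eqref{eq:L3} they are unchanged by applying a relation. Therefore $w_{12}\preceq e_{12}$. Now \eqref{eq:L4} gives $2=H(b_1e_{12})\le H(y)+1$, and likewise for $y'$. So $y$ and $y'$ are independent functions of $b_1$, each of entropy at least 1. This contradicts $H(b_1)=1$. $\Box$

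\medskip
Two disjoint sets of integers are \emph{recursively inseparable} if no decidable set contains one and misses the other. The next lemma is proved in the Appendix.

\head{Lemma 5: inseparable words.} There are a finitely presented group $\Pi$, a computable sequence of words $w_k$, and recursively inseparable sets $\scr{A},\scr{B}$ such that $w_k=1$ in $\Pi$ for $k\in\scr{A}$, and $w_k\ne1$ in some finite quotient for $k\in\scr{B}$.

\medskip
\emph{Proof of Theorem 1:} From $k$, compute $w_k$, then $L$ by Lemma 4, and then $G_L$. If $k\in\scr{A}$, the gap is neither unbounded nor maximal, by Theorem 2(a). If $k\in\scr{B}$ it is both, by Theorem 2(c). An algorithm for either property would separate $\scr{A}$ from $\scr{B}$. This proves (i).

By Theorem 2(b,d), $G_L$ has an extensive gap if and only if $L$ is not valid, which proves (ii). Theorem 2(a,b) applies to all distributions, so enlarging $\scr{Q}$ changes neither argument. $\Box$

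\section{Conclusions \label{sec:end}}

No algorithm, graphical or otherwise, can pick out the causal structures in which quantum theory can be distinguished from classical physics almost perfectly. The same holds with generalised probabilistic theories that include quantum theory. The difficulty does not come from exotic quantum correlations, since our examples need only magic square games between one pair of nodes. It comes from the classical side, where observed variables can serve as channels for the latent ones, and the laws of information theory determine whether those channels suffice.

Our graphs are very large, and the number of outcomes must be allowed to grow. Also, when $L$ is strict we have shown only that the gap is bounded, and a small gap may well remain. We have therefore not settled whether the exact conditions $\scr{C}=\scr{Q}$ and $\scr{C}=\scr{I}$ are decidable. In view of Theorem 2(d), a natural way to attack that question is to look for a variant of $G_L$ in which validity of $L$ gives an exact simulation.

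\appendix*

\section{Proof of Lemma 5}

Results of this kind go back to Gurevich and Slobodskoi \cite{GUR,SLOB}. We use their idea of simulating a counter machine, first in a ring and then in a group.

By Minsky's theorem \cite{MINSKY}, there is a deterministic two-counter machine with the following property. Started in state $p_0$ with counters $(2^k,0)$, it halts in an accepting state for $k\in\scr{A}$ and in a rejecting state for $k\in\scr{B}$, where $\scr{A},\scr{B}$ are recursively inseparable. Each non-halting state $p$ has one instruction. An \emph{increment} raises counter $i$ and goes to $p'$. A \emph{test} lowers counter $i$ and goes to $p'$ if that counter is positive, and goes to $p''$ otherwise.

Let $R$ be the unital ring generated by the states and by $a_0,a_1,a_2,z_1,z_2$, with these relations:
\begin{itemize}
\item generators from different sets among $\{a_0\}$, $\{a_1,z_1\}$, $\{a_2,z_2\}$ commute;
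\item $p=p'a_0a_i$ for each increment;
\item $pa_i=p'a_0$ and $pz_i=p''a_0z_i$ for each test;
\item the accepting state equals zero.
\end{itemize}
A configuration $(p,\mathbf{m})$ consists of a state, a clock $m_0\ge0$ that advances at each step, and the counters $m_1,m_2$. The element $p\,a_0^{m_0}a_1^{m_1}a_2^{m_2}z_1z_2$ is unchanged by a step of the machine. Hence $\zeta_k:=p_0a_1^{2^k}z_1z_2$ is zero for $k\in\scr{A}$.

Let $k\in\scr{B}$. Let $f$ be the indicator function of the configurations that lead to the same final configuration, clock included, as $(p_0,0,2^k,0)$. It is invariant under steps and vanishes on the accepting state. Its support is finite, because the final clock value bounds the number of steps.

Take a vector space over $\FF_2$ with one basis vector $v_{\mathbf m}$ for each $\mathbf m$ in a box $\{0,\dots,T\}^3$ containing this support, and one further basis vector $v_*$. Set $v_{\mathbf m}:=0$ outside the box. Let $a_i$ raise $m_i$ by one. Let $z_i$ fix $v_{\mathbf m}$ if $m_i=0$ and annihilate it otherwise. Let $p\,v_{\mathbf m}:=f(p,\mathbf m)v_*$, a formula that also holds outside the box, and let all generators annihilate $v_*$. The commutation relations are immediate, and the others express the stated properties of $f$. Since $\zeta_kv_{\mathbf 0}=v_*$, the element $\zeta_k$ is non-zero in a finite quotient ring $\bar R$.

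Let $\Pi$ be the Steinberg group $\mathrm{St}_5(R)$. It has generators $x_{ij}(a)$, for $a\in R$ and distinct $i,j\in\{1,\dots,5\}$, and relations
\[
x_{ij}(a)x_{ij}(b)=x_{ij}(a+b),\qquad[x_{ij}(a),x_{jl}(b)]=x_{il}(ab)\ \ (i\ne l),\qquad[x_{ij}(a),x_{i'j'}(b)]=1\ \ (j\ne i',\ i\ne j').
\]
Krsti\'c and McCool proved that $\mathrm{St}_n(R)$ is finitely presented whenever $R$ is a finitely presented ring and $n\ge4$ \cite{KM}. The element $w_k:=x_{12}(\zeta_k)$ is an iterated commutator of the finitely many $x_{ij}(a)$ with $a$ a generator of $R$, so a word for it is computable from $k$. If $k\in\scr{A}$, then $w_k=x_{12}(0)=1$. If $k\in\scr{B}$, then $w_k$ maps to a non-trivial elementary matrix in the finite group $\mathrm{GL}_5(\bar R)$. $\Box$

\end{document}
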